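\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage,indentfirst,hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mk}{\mathfrak{m}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\range}{range}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}

\title{Order-Sharp Bounds for Multi-Account Mean-Variance Problems\\
with Random Coefficients and Uncorrelated Assets}
\author{Claude}
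\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shao, Xu and Zhang showed that a stochastic linear-quadratic problem can remain
solvable when the sum of its terminal weight and its terminal mean-field weight
is slightly negative. They also proposed a mean-variance model with $n$ separate
accounts and a risk aversion matrix $\Sigma$. We determine how negative the sum
can be, up to factors depending only on $n$, in the version of this model where
the assets are instantaneously uncorrelated and the integrated squared Sharpe
ratio of asset $i$ is bounded by a constant $\tau_i\geq1$. For every positive
semidefinite $\Sigma$ with positive diagonal, a recursion over sets of assets
gives lower bounds for the Riccati solution, the efficient frontier and the
solvability margin. One market with bounded random coefficients, independent of
$\Sigma$, attains all these bounds up to such factors. The optimal exponents are
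the values of a finite game and are NP-hard to compute. For a fixed generic
$\Sigma$ of rank $r<n$ and $\tau_i\equiv\bar\tau$, the best Riccati lower bound
has order $e^{-(n-r+1)\bar\tau}$ for random coefficients and
$e^{-(n+r-1)\bar\tau/r}$ for deterministic ones.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fix $T>0$ and a complete probability space carrying an $\ell$-dimensional
Brownian motion $W$, with augmented natural filtration $\mathbb F$. We study the
$\R^n$-valued state equation
\begin{equation}\label{state}
\mathrm{d}X_i(t)=\pi_i(t)\big\{\theta_i(t)\dd t+\sigma_i(t)^\top\dd W(t)\big\},
\qquad X_i(0)=x_i,\qquad i=1,\dots,n,
\end{equation}
together with the cost functional
\begin{equation}\label{cost}
J(x;\pi):=\E\langle\Sigma X(T),X(T)\rangle
+\langle\bar G\,\E X(T),\E X(T)\rangle-\langle v,\E X(T)\rangle .
\end{equation}
The symmetric matrices $\Sigma\geq0$ and $\bar G$ and the vector $v$ are
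deterministic, while $\theta_i$ and $\sigma_i$ are bounded random processes.
The set $\mathcal U$ of admissible controls consists of the progressively
measurable $\pi$ with $\E\int_0^T|\pi|^2\dd t<\infty$ and with $\pi_i=0$
wherever $\sigma_i=0$.

\begin{prob}\label{MF}
For a given $x\in\R^n$, minimize $J(x;\pi)$ over $\pi\in\mathcal U$.
\end{prob}

This is a stochastic linear-quadratic (SLQ) problem with a terminal mean-field
cost. In financial terms, $X_i$ is the wealth of an account that trades only
asset $i$, the process $\theta_i$ is the Sharpe ratio of that asset, and $\pi_i$
is the amount invested times the volatility. For $\bar G=-\Sigma$, the
functional $-J$ is the extended mean-variance (MV) criterion of Shao, Xu and
Zhang \cite{SXZ}. They take $\Sigma$ positive definite. We also admit singular
$\Sigma$, so that the classical criterion for total wealth,
$\Sigma=\mathbf 1\mathbf 1^\top$, is included. We assume that distinct assets
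are instantaneously uncorrelated and that
$\int_0^T\theta_i^2\dd t\leq\tau_i$ for constants $\tau_i\geq1$. The first
assumption departs from the numerical example of \cite{SXZ}, where all assets
are traded at once and share one Brownian motion. Remark \ref{rem:corr} shows
that some such assumption is needed.

Bismut \cite{Bismut} in 1976 introduced the stochastic Riccati equation (SRE)
for SLQ problems with random coefficients, and Tang \cite{Tang} in 2003 solved
it in the matrix case. Uniform positivity of its solution was obtained by
Kohlmann and Tang \cite{KT} in 2003 when the control enters the diffusion
nondegenerately, and in \cite{SXZ} in 2026 when the control weight is uniformly
positive. Zhou and Li \cite{ZL} in 2000 and Lim and Zhou \cite{LZ} in 2002
applied SLQ theory to MV problems with scalar wealth.

For mean-field problems with deterministic coefficients and terminal weight $G$,
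Yong \cite{Yong} in 2013 worked under the condition $\bar G+G\geq0$. Wei and
Yong \cite{WY} in 2026 treated general random coefficients by operator methods,
under positivity conditions. According to \cite[Section 3.2]{SXZ}, the sum
$\bar G+G$ may be negative by an amount governed by a matrix $\Phi$, which is
defined through backward equations. For \eqref{state}, this matrix is the
Riccati solution at time zero after a change of coordinates. Thus the size of
the margin depends on how positive the Riccati solution is. The works above do
not determine the best bound that follows from given bounds on the data.

For scalar wealth the answer is classical. Weighting by the exponential of the
mean-variance tradeoff, a device used by Pham, Rheinl\"ander and Schweizer
\cite{PRS} in 1998, gives for every $c\in\R^n$
\begin{equation}\label{scalar}
\E\langle c,X(T)\rangle^2\geq
\exp\Big(-\sum_{i:\,c_i\neq0}\tau_i\Big)\langle c,x\rangle^2 .
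\end{equation}
We know of no better estimate for the vector problem. As we shall see,
\eqref{scalar} can miss the true exponent by an arbitrarily large factor.
Related questions have been studied in discrete time. Arya, Chiu and Ranade
\cite{ACR} and Jia, Ni and Wang \cite{JNW} considered mean-square stabilization
of a given system with multiplicative noise, and Altschuler and Parrilo
\cite{AP} proved a hardness result for optimizing Lyapunov exponents of rank-one
matrices. Here the extremum is taken over coefficients that may react to the
noise driving the state.

This paper makes three contributions under the assumptions above.
\textbf{First}, we define a matrix $N$ and numbers $\rho_1,\dots,\rho_n$ by a
finite recursion from $(\Sigma,\tau)$. We prove that the Riccati solution is at
least $52^{-n}N$, and that Problem \ref{MF} is solvable if
$\bar G+\Sigma>-52^{-n}\diag(\rho_i)$.
\textbf{Second}, we construct a market in which the Riccati solution at time
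zero is at most $(40n^2)^nN$, and in which the cost is unbounded below unless
$\bar G+\Sigma\geq-(40n^2)^n\diag(\rho_i)$. The same market serves for all
$\Sigma$, $\bar G$ and $v$. It can be realized with one Brownian motion and one
control, as a special case of the state equation of \cite{SXZ}.
\textbf{Finally}, we identify the exponents of the $\rho_i$ for fixed $\Sigma$.
For generic $\Sigma$ of rank $2\leq r\leq n-2$ and equal $\tau_i$, random
coefficients have a strictly larger exponent than deterministic ones, even when
the latter vary in time.

The construction rests on a doubling game between the accounts. The mechanism
behind it is known in other settings: see the orthogonal martingales of
L\'epingle \cite{Lep}, whose product is not uniformly integrable, and the
staircase laminates of Conti, Faraco and Maggi \cite{CFM}. What we need in
addition is that a small Sharpe ratio budget makes the game square integrable.

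Section \ref{sec:pre} states the assumptions, two bridge problems and the
recursion. Section \ref{sec:main} proves the matching bounds. Section
\ref{sec:exp} computes the exponents, Section \ref{sec:ex} gives two examples,
and Section \ref{sec:end} concludes.

\section{Preliminaries and Bridge Problems}\label{sec:pre}

\subsection{Notation and assumptions on the coefficients}

Write $[n]=\{1,\dots,n\}$, $F\setminus i=F\setminus\{i\}$ and
$\tau(F)=\sum_{i\in F}\tau_i$. Let $e_i$ be the coordinate vectors and $\R^F$
the span of $\{e_i:i\in F\}$. For a matrix $M\geq0$ put
$|x|_M^2=\langle Mx,x\rangle$. The standard normal distribution function is
denoted by $\mathcal N$. The following assumptions are in force throughout.

\begin{assumption}\label{A1}
The processes $\theta_i$ and $\sigma_i$, with values in $\R$ and $\R^\ell$, are
bounded and progressively measurable. Moreover $|\sigma_i|\in\{0,1\}$,
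$\theta_i=0$ wherever $\sigma_i=0$, and $\sigma_i^\top\sigma_j=0$ for $i\neq j$.
\end{assumption}

\begin{assumption}\label{A2}
The constants $\tau_i$ are at least $1$, and
$K_i(t):=\int_0^t\theta_i^2\dd s$ satisfies $K_i(T)\leq\tau_i$ a.s.
\end{assumption}

\begin{assumption}\label{A3}
The matrix $\Sigma$ is positive semidefinite and $\Sigma_{ii}>0$ for all $i$.
\end{assumption}

A \emph{market} is a family $\mk=(\theta_i,\sigma_i)_{i\in[n]}$, for any value
of $\ell$. We denote by $\cM(\tau)$ the class of markets satisfying Assumptions
\ref{A1} and \ref{A2}. Two types deserve a name.
\begin{itemize}
\item Type I: $\ell\geq n$ and $\sigma_i\equiv e_i$. Every asset has its own
Brownian motion and can always be traded.
\item Type II: $\ell=1$ and $\sigma_i=\mathbf 1_{\{I(t)=i\}}$ for a
progressively measurable $[n]$-valued process $I$. We call $I$ a
\emph{schedule} and say that account $I(t)$ is \emph{open} at time $t$.
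\end{itemize}
Let $r$ be the rank of $\Sigma$ and fix a factorization $\Sigma=L^\top L$ with
$L\in\R^{r\times n}$. The columns $a_1,\dots,a_n$ of $L$ are nonzero and span
$\R^r$.

\subsection{Bridge problems}

The quantities
\[
d(\pi):=\E X(T)-x,\qquad \cV(\pi):=\E|X(T)-\E X(T)|_\Sigma^2
\]
do not depend on $x$. The cost $J(x;\cdot)$ is the sum of a continuous affine
functional and the continuous quadratic form
\begin{equation}\label{quad}
\mathcal Q(\pi):=\cV(\pi)+\langle(\bar G+\Sigma)d(\pi),d(\pi)\rangle .
\end{equation}
This leads to two problems without a mean-field cost.

\begin{prob}\label{frontier}
For $d\in\R^n$, find the efficient frontier
$V(d):=\inf\{\cV(\pi):\pi\in\mathcal U,\ d(\pi)=d\}$, where
$\inf\emptyset=\infty$.
\end{prob}

\begin{prob}\label{pure}
Find the symmetric matrix $P$ with
$\langle Px,x\rangle=\inf_{\pi\in\mathcal U}\E|X(T)|_\Sigma^2$ for all
$x\in\R^n$.
\end{prob}

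The last infimum is the squared distance in $L^2$ from $Lx$ to a linear
subspace. Hence $P$ exists and has the form $L^\top\Pi L$. We put
\[
p(\mk):=\lambda_{\min}(\Pi)=\max\{p:\ P\geq p\Sigma\}.
\]

\begin{remark}
In a market of type II, $Y=LX$ solves $\mathrm{d}Y=Bu\dd t+Du\dd W$ with the
scalar control $u=\pi_I$, where $D=a_I$ and $B=\theta_ID$. Its terminal weight
is the identity. This is the singular case of \cite[Assumptions 1 and 3]{SXZ},
and $\Pi$ is both the initial value of the SRE solution and the matrix $\Phi$ of
that paper. Our proofs do not use this identification.
\end{remark}

\subsection{A recursion over sets of assets}

Put $N_\emptyset=\Sigma$. For nonempty $F\subset[n]$, define numbers
$\rho_i^F$, $i\in F$, and a symmetric matrix $N_F$ by
\begin{equation}\label{rec}
\rho_i^F:=e^{-\tau_i}(N_{F\setminus i})_{ii},\qquad
\langle N_Fx,x\rangle:=\min_{z\in\R^F}
\Big\{|x-z|_\Sigma^2+\sum_{i\in F}\rho_i^Fz_i^2\Big\}.
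\end{equation}
By induction, $\rho_i^F>0$ and $\ker N_F=\ker\Sigma$. The choices $z=0$ and
$z=x=e_i$ give
\begin{equation}\label{recprop}
0\leq N_F\leq\Sigma,\qquad (N_F)_{ii}\leq\rho_i^F\quad(i\in F).
\end{equation}
We write $N=N_{[n]}$ and $\rho_i=\rho_i^{[n]}$. Carrying out the minimization,
we find
\begin{equation}\label{Nformula}
N=L^\top\Big(I_r+\sum_{i=1}^n\rho_i^{-1}a_ia_i^\top\Big)^{-1}L .
\end{equation}

\section{Matching Bounds for Problem \ref{MF}}\label{sec:main}

We bound the bridge problems from below in Subsection \ref{sub:lower} and from
above in Subsection \ref{sub:upper}. Subsection \ref{sub:solv} returns to
Problem \ref{MF}.

\subsection{A lower bound for every market}\label{sub:lower}

\begin{theorem}\label{lower}
Under Assumptions \ref{A1}--\ref{A3}, for all $d\in\R^n$ and
$\pi\in\mathcal U$,
\[
P\geq52^{-n}N,\qquad
V(d)\geq52^{-n}\sum_{i=1}^n\rho_id_i^2,\qquad
\cV(\pi)\geq52^{-n}\sum_{i=1}^n\rho_i\,\E\int_0^T\pi_i^2\dd t .
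\]
\end{theorem}

\begin{proof}
We combine all the matrices $N_F$ into one process of finite variation. Put
$w_i=e^{-K_i/2}\in(0,1]$ and
\[
\alpha_F:=\prod_{i=1}^n\frac1{1+w_i}\ \prod_{i\notin F}25\,e^{K_i-\tau_i},
\qquad M(t):=\sum_{F\subset[n]}\alpha_F(t)N_F .
\]
We have $\alpha_{[n]}\geq2^{-n}$ and
$\sum_F\alpha_F\leq\prod_i(1+25e^{K_i-\tau_i})\leq26^n$. By \eqref{recprop},
\begin{equation}\label{Mbounds}
2^{-n}N\leq M(t)\leq26^n\Sigma .
\end{equation}
Differentiation gives $\dot\alpha_F=\alpha_F\sum_i\lambda_{F,i}\theta_i^2$,
where
\[
\lambda_{F,i}=\frac{w_i}{2(1+w_i)}+\mathbf 1_{\{i\notin F\}}>0 .
\]
Since the $\sigma_i$ are orthogonal, It\^o's formula shows that
$\langle MX,X\rangle$ has drift $\sum_i\Delta_i$, where
\begin{align*}
\Delta_i&=\sum_F\alpha_F\Big\{\lambda_{F,i}\theta_i^2|X|_{N_F}^2
+2\theta_i\pi_i\langle N_FX,e_i\rangle+\pi_i^2(N_F)_{ii}\Big\}\\
&=\sum_F\alpha_F\lambda_{F,i}
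\Big|\theta_iX+\frac{\pi_i}{\lambda_{F,i}}e_i\Big|_{N_F}^2
+\pi_i^2\sum_F\alpha_F\Big(1-\frac1{\lambda_{F,i}}\Big)(N_F)_{ii}.
\end{align*}
The first sum in the last line is nonnegative. In the second sum, pair each
$F\ni i$ with $F\setminus i$. For such $F$,
\[
1-\frac1{\lambda_{F,i}}=-1-\frac2{w_i}\geq-\frac3{w_i},\qquad
1-\frac1{\lambda_{F\setminus i,i}}=\frac{w_i}{2+3w_i}\geq\frac{w_i}5 .
\]
Moreover, \eqref{rec} and \eqref{recprop} give
\[
\alpha_F(N_F)_{ii}\leq\alpha_F\rho_i^F,\qquad
\alpha_{F\setminus i}(N_{F\setminus i})_{ii}=25\,w_i^{-2}\alpha_F\rho_i^F .
\]
Each pair therefore contributes at least $2\alpha_F\rho_i^F/w_i$. Keeping only
the pair with $F=[n]$, we get
\[
\Delta_i\geq2^{1-n}\rho_i\,e^{K_i/2}\pi_i^2 .
\]
The local martingale part of $\langle MX,X\rangle$ is a martingale, because $M$
is bounded, $\E\sup_t|X(t)|^2<\infty$ and $\pi\in\mathcal U$. Taking
expectations and using \eqref{Mbounds}, we obtain
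\begin{equation}\label{key}
\langle Nx,x\rangle+2\sum_{i=1}^n\rho_i\,\E\int_0^Te^{K_i/2}\pi_i^2\dd t
\leq52^n\,\E|X(T)|_\Sigma^2 .
\end{equation}
This proves the first claim. For $x=-d(\pi)$ the right side is $52^n\cV(\pi)$,
which proves the third. The second follows from the same choice of $x$ and
\[
d_i(\pi)^2=\Big(\E\int_0^T\theta_i\pi_i\dd t\Big)^2
\leq\E\int_0^Te^{-K_i/2}\dd K_i\cdot\E\int_0^Te^{K_i/2}\pi_i^2\dd t
\leq2\,\E\int_0^Te^{K_i/2}\pi_i^2\dd t. \qedhere
\]
\end{proof}

\begin{remark}\label{rem:corr}
Orthogonality cannot simply be dropped. Take $n=2$, $\sigma_1=\sigma_2=1$,
distinct constants $\theta_1,\theta_2$ and $\Sigma=\mathbf 1\mathbf 1^\top$.
A constant control with $\pi_1=-\pi_2$ then steers $X_1+X_2$ to zero, so $P=0$.
\end{remark}

\subsection{One market that attains the bound}\label{sub:upper}

\begin{theorem}\label{upper}
Let $\tau_1,\dots,\tau_n\geq1$. There is a market $\mk^*\in\cM(\tau)$, depending
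only on $\tau$ and $T$, such that for every $\Sigma$ satisfying Assumption
\ref{A3} and every $d\in\R^n$,
\[
P\leq(40n^2)^nN,\qquad V(d)\leq(40n^2)^n\sum_{i=1}^n\rho_id_i^2 .
\]
It can be chosen of either type I or type II.
\end{theorem}

By Brownian scaling we may assume $T=\tau([n])$. We first work in type II with
$\theta_i=\sigma_i=\mathbf 1_{\{I=i\}}$. The open account then follows
$\mathrm{d}X_i=\pi_i(\mathrm{d}t+\mathrm{d}W)$, and $K_i(T)$ is the total time
for which account $i$ is open. A random variable is \emph{attainable from} $x$
if it is the final wealth of an admissible control with initial wealth $x$.
Put $\varepsilon=1/(2n)$.

The next lemma provides a lottery that empties all accounts but one. It uses
little of each budget, and the second moments stay bounded.

\begin{lemma}\label{lottery}
Let $\emptyset\neq F\subset[n]$. There are a deterministic schedule on
$[0,\varepsilon|F|)$ that opens each $i\in F$ for total time $\varepsilon$, an
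$F$-valued random variable $\iota$ determined by $W$ on this interval, and
random variables $\xi_i$, $i\in F$, such that $\xi_i$ is attainable from $1$ in
account $i$ and
\[
\xi_i=0\ \text{ on }\{\iota\neq i\},\qquad \E\xi_i^2\leq8n^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: one bet.} Suppose an account is open on $[0,h)$, where
$h\leq1/18$. The process
\[
U(t)=2\,\mathcal N\Big(-\frac{W(t)+t}{\sqrt{h-t}}\Big)\in[0,2]
\]
starts at $1$ and ends at $2\cdot\mathbf 1_{\{W(h)+h<0\}}$. By the backward heat
equation, $\mathrm{d}U=\pi(\mathrm{d}t+\mathrm{d}W)$ for a process $\pi$ that is
bounded on compact subsets of $[0,h)$. The drift of $U^2$ is
$2U\pi+\pi^2\geq\pi^2/2-8$, so $\E\int_0^h\pi^2\dd t\leq2(3+8h)\leq8$. We have
thus an admissible double-or-nothing bet, which is won with probability
$\mathcal N(-\sqrt h)$.

\emph{Step 2: the schedule.} In round $j=1,2,\dots$, open the accounts of $F$
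one after another, each for a slot of length
\[
h_j=\frac4{(8n+j-1)(8n+j)}\leq\frac1{18}.
\]
These lengths sum to $\varepsilon$. Call a slot \emph{won} if the increment of
$W$ over it is less than minus its length, whether or not a bet is placed. These
events are independent, with probability $q_j=\mathcal N(-\sqrt{h_j})$ in round
$j$. The normal density exceeds $1/4$ on $[0,\sqrt{h_j}]$, and
$\sqrt{h_j}\geq2/(8n+j)$. Hence
\begin{equation}\label{odds}
2q_j\leq1-\frac{\sqrt{h_j}}2\leq\frac{8n+j-1}{8n+j},\qquad
\prod_{k<j}2q_k\leq\frac{8n}{8n+j-1}.
\end{equation}
Almost surely, every account has a lost slot. Let $\iota$ be the account whose
first lost slot comes last.

\emph{Step 3: the controls.} Let $B_{ij}$ be the event that, when the slot of
account $i$ in round $j$ begins, account $i$ and at least one other account of
$F$ have no lost slot. These events decrease in $j$. On $B_{ij}$ account $i$
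bets its whole wealth, which is $2^{j-1}$. Off $B_{ij}$ it does not trade in
this slot. Almost surely there are finitely many bets; let $\xi_i$ be the final
wealth. If $\iota\neq i$, account $i$ bets in its first lost slot, so $\xi_i=0$.

We have $\mathbb P(B_{ij})\leq(n-1)\prod_{k<j}q_k^2$. By \eqref{odds},
\[
\sum_{j\geq1}4^{j-1}\mathbb P(B_{ij})
\leq(n-1)\sum_{j\geq0}\Big(\frac{8n}{8n+j}\Big)^2\leq(n-1)(8n+1).
\]
By Step 1, $\E\int\pi_i^2\dd t$ is at most $8$ times this sum, so the control is
admissible. A bet in round $j$ changes the conditional second moment of the
wealth from $4^{j-1}$ to $4^jq_j\leq2\cdot4^{j-1}$. Therefore
$\E\xi_i^2\leq1+(n-1)(8n+1)\leq8n^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
\emph{Step 1: spending a budget.} We recall the classical scalar MV strategy.
Suppose an account is open on $[0,s)$ and let $Z(t)=e^{-W(t)-t/2}$. Since
$\mathrm{d}(e^{-t}Z)=-e^{-t}Z(\mathrm{d}t+\mathrm{d}W)$, the process
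$(e^{s-t}Z(t)-1)/(e^s-1)$ is an admissible wealth process starting at $1$. Its
final value $\eta$ satisfies
\begin{equation}\label{eta}
\E\eta=0,\qquad
\E\eta^2=\frac1{e^s-1}\leq\frac{e^{-\tau_i}}{e^{-1/2}-e^{-1}}\leq5e^{-\tau_i}
\quad\text{if }s\geq\tau_i-\tfrac12 .
\end{equation}
Here we used $\tau_i\geq1$.

\emph{Step 2: the schedule.} We define schedules $\mathcal S_F$ by induction on
$|F|$, with $\mathcal S_\emptyset$ of length zero. For nonempty $F$, the
schedule $\mathcal S_F$ has three consecutive phases:
\begin{enumerate}
\item[(a)] run the lottery of Lemma \ref{lottery} for $F$, with winner $\iota$;
\item[(b)] open account $\iota$ for time $s_\iota$, where
$s_i:=\tau_i-(n-|F|+1)\varepsilon\geq\tau_i-\frac12$;
\item[(c)] run $\mathcal S_{F\setminus\iota}$, using the subsequent increments
of $W$.
\end{enumerate}
By induction, $\mathcal S_F$ opens each $i\in F$ for total time exactly
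$\tau_i-(n-|F|)\varepsilon$. Thus $\mathcal S_{[n]}$ has length $T$ and defines
a market $\mk^*\in\cM(\tau)$. It does not involve $\Sigma$.

\emph{Step 3: the controls.} Put $C=40n^2$. We claim that under
$\mathcal S_F$, for each $x\in\R^n$, some $\zeta^F(x)$ attainable from $x$
satisfies
\begin{equation}\label{ind}
\E|\zeta^F(x)|_\Sigma^2\leq C^{|F|}\langle N_Fx,x\rangle .
\end{equation}
For $F=\emptyset$, take $\zeta^F(x)=x$. Let $F$ be nonempty and assume the claim
for smaller sets. For $i\in F$, set
\[
\chi_i:=\xi_i\,\eta_i\,\zeta^{F\setminus i}(e_i).
\]
The three factors are those of Lemma \ref{lottery}, of Step 1 with $s=s_i$, and
of the induction hypothesis. They are computed from the increments of $W$ on the
three deterministic intervals that phases (a), (b), (c) occupy when $\iota=i$.
In particular, they are independent.

The vector $\chi_i$ is attainable from $e_i$. Indeed, phase (a) takes $e_i$ to
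$\xi_ie_i$. If $\iota\neq i$, this is zero and we stop trading. If $\iota=i$,
phase (b) takes it to $\xi_i\eta_ie_i$, and in phase (c) we use $\xi_i\eta_i$
times the control for $\zeta^{F\setminus i}(e_i)$. The resulting control is
square integrable by independence. From Lemma \ref{lottery}, \eqref{eta} and
\eqref{rec},
\begin{equation}\label{chi}
\E\chi_i=0,\qquad
\E|\chi_i|_\Sigma^2\leq8n^2\cdot5e^{-\tau_i}\cdot
C^{|F|-1}(N_{F\setminus i})_{ii}=C^{|F|}\rho_i^F .
\end{equation}
Now let $z$ be the minimizer in \eqref{rec}. By linearity,
$\zeta^F(x):=x-z+\sum_{i\in F}z_i\chi_i$ is attainable from $x$. The $\chi_i$
are centered and at most one of them is nonzero, so
\[
\E|\zeta^F(x)|_\Sigma^2=|x-z|_\Sigma^2+\sum_{i\in F}z_i^2\,\E|\chi_i|_\Sigma^2
\leq C^{|F|}\langle N_Fx,x\rangle .
\]
This proves \eqref{ind}.

For $F=[n]$ we obtain $P\leq C^nN$. Moreover, $d-\sum_id_i\chi_i$ is attainable
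from $0$ and has mean $d$. By \eqref{chi}, $V(d)\leq C^n\sum_i\rho_id_i^2$.

\emph{Step 4: type I.} Take $\sigma_i\equiv e_i$ and
$\theta_i=\mathbf 1_{\{I=i\}}$, and drive the above schedule by
$\widetilde W=\sum_i\int_0^\cdot\mathbf 1_{\{I=i\}}\dd W_i$. The schedule
consists of $n$ phases (a) and $n$ phases (b). On each of them, $I$ is
determined by the path of $\widetilde W$ before that phase. Hence $I$ and
$\widetilde W$ are well defined phase by phase, and $\widetilde W$ is a Brownian
motion by L\'evy's theorem. The controls of Step 3 trade only account $I(t)$, so
they produce the same functionals of $\widetilde W$ and the same bounds.
\end{proof}

\begin{remark}
By Theorems \ref{lower} and \ref{upper}, both $P$ and $V$ in $\mk^*$ are at most
$(2080n^2)^n$ times their values in any other market of $\cM(\tau)$, for all
$\Sigma$ at once. The growth $e^{O(n\log n)}$ of the constant in Theorem
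\ref{upper} is necessary for the recursion \eqref{rec}. Indeed, for
$\Sigma=\mathbf 1\mathbf 1^\top$ one has $N_F=\nu_F\Sigma$ with
$\nu_F^{-1}=1+\sum_{i\in F}e^{\tau_i}\nu_{F\setminus i}^{-1}
\geq|F|!\,e^{\tau(F)}$. Then \eqref{scalar} gives $P\geq n!\,N$ in every market.
\end{remark}

\subsection{The solvability margin}\label{sub:solv}

\begin{theorem}\label{solv}
Under Assumptions \ref{A1}--\ref{A3}, the following hold.
\begin{enumerate}
\item If $\bar G+\Sigma+52^{-n}\diag(\rho_i)$ is positive definite, then Problem
\ref{MF} has a unique optimal control for all $x$ and $v$, in every market of
$\cM(\tau)$.
\item If $\bar G+\Sigma+(40n^2)^n\diag(\rho_i)$ is not positive semidefinite,
then $\inf_\pi J(x;\pi)=-\infty$ in $\mk^*$ for all $x$ and $v$.
\item For $\bar G=-\Sigma$, the optimal MV gain
$-\inf_\pi J(x;\pi)-\langle v,x\rangle$ is at most
$\frac14\,52^n\sum_iv_i^2/\rho_i$ in every market of $\cM(\tau)$, and at least
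$\frac14(40n^2)^{-n}\sum_iv_i^2/\rho_i$ in $\mk^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case, $\bar G+\Sigma\geq-(1-\delta)52^{-n}\diag(\rho_i)$ for some
$\delta\in(0,1)$. By \eqref{quad} and Theorem \ref{lower},
$\mathcal Q\geq\delta\cV$ and $\cV$ is coercive on the Hilbert space
$\mathcal U$. Hence $J(x;\cdot)$ has a unique minimizer.

In the second case, Theorem \ref{upper} yields a control with
$\mathcal Q(\pi)<0$, and $J(x;t\pi)\to-\infty$ as $t\to\infty$.

In the third case, the gain equals $\sup_d\{\langle v,d\rangle-V(d)\}$, and we
insert the two bounds on $V$.
\end{proof}

\section{The Optimal Exponents}\label{sec:exp}

We now fix $\Sigma$ and let the budgets vary. In this section the positive
constants $c$, $C$ and those implicit in $\asymp$ depend only on $\Sigma$. We
call $\Sigma$ \emph{generic} if any $r$ of the vectors $a_i$ are linearly
independent.

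\subsection{Random coefficients}

For $i\in F\subset[n]$, define recursively
\begin{equation}\label{game}
\kappa_i^F:=\tau_i+\max\Big\{\min_{j\in H}\kappa_j^{F\setminus i}:\
H\subset F\setminus i,\ a_i\in\spn\{a_j:j\in H\}\Big\},
\end{equation}
with $\max\emptyset=0$, and put $\kappa_i=\kappa_i^{[n]}$. This is the value of
the following game. The player holding $a_i$ collects $\tau_i$, discards asset
$i$, and writes $a_i$ as a combination of remaining vectors. An opponent decides
which vector of that combination the player holds next. The game ends when no
such combination exists.

\begin{theorem}\label{exponents}
Under Assumptions \ref{A1}--\ref{A3}, the following hold.
\begin{enumerate}
\item $\rho_i\asymp e^{-\kappa_i}$ and
$\inf_{\mk\in\cM(\tau)}p(\mk)\asymp e^{-\max_i\kappa_i}$.
\item $\min_i\kappa_i=\mu:=\min\{\tau(\supp y):0\neq y\in\range\Sigma\}$.
\item If $\Sigma$ is generic and $\tau_i\equiv\bar\tau$, then
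$\kappa_i=(n-r+1)\bar\tau$ for all $i$.
\item Computing $(\kappa_1,\dots,\kappa_n)$ from a rational $\Sigma$ is NP-hard,
even for $\tau_i\equiv1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We show $\rho_i^F\asymp e^{-\kappa_i^F}$ by induction on $|F|$. Put
$F'=F\setminus i$ and $\gamma=\kappa_i^F-\tau_i\geq0$. By \eqref{rec} and the
induction hypothesis, which is vacuous if $F'=\emptyset$,
\[
e^{\tau_i}\rho_i^F\asymp m:=\min_{z\in\R^{F'}}
\Big\{\Big|a_i-\sum_{j\in F'}z_ja_j\Big|^2
+\sum_{j\in F'}e^{-\kappa_j^{F'}}z_j^2\Big\}.
\]
If no set $H$ is allowed in \eqref{game}, take $z=0$. Otherwise take a fixed
representation of $a_i$ by the vectors of a maximizing $H$. In both cases
$m\leq Ce^{-\gamma}$.

For the converse, let $H_0=\{j\in F':\kappa_j^{F'}>\gamma\}$. By the definition
of $\gamma$, the vector $a_i$ is not in the span of $\{a_j:j\in H_0\}$. At the
minimizer $z$,
\[
0<\operatorname{dist}\big(a_i,\spn\{a_j:j\in H_0\}\big)
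\leq\Big|a_i-\sum_{j\in F'}z_ja_j\Big|+\sum_{j\in F'\setminus H_0}|z_j||a_j|
\leq Ce^{\gamma/2}m^{1/2}.
\]
There are finitely many possible sets $H_0$, so $m\geq ce^{-\gamma}$. This
completes the induction. The claim about $p$ follows from Theorems \ref{lower}
and \ref{upper} and \eqref{Nformula}.

(2) Let $y=L^\top l$, so that $y_j=\langle l,a_j\rangle$. If $y_i\neq0$, every
set $H$ allowed in \eqref{game} meets $\supp y$. Induction gives
\begin{equation}\label{cut}
\kappa_i^F\leq\tau(F\cap\supp y)\qquad(i\in F\cap\supp y),
\end{equation}
and hence $\min_i\kappa_i\leq\mu$.

Next we show $\kappa_i^F\geq\mu-\tau([n]\setminus F)$ by induction. This is
clear if $\tau_i+\tau([n]\setminus F)\geq\mu$. Otherwise no nonzero element of
$\range\Sigma$ vanishes on $F\setminus i$, so the vectors $a_j$,
$j\in F\setminus i$, span $\R^r$. Taking $H=F\setminus i$ and using the
induction hypothesis gives the inequality. For $F=[n]$ it reads
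$\kappa_i\geq\mu$.

(3) A nonzero $l$ is orthogonal to at most $r-1$ of the $a_j$. Given $i$, we can
choose it orthogonal to $r-1$ vectors other than $a_i$. So
$\mu=(n-r+1)\bar\tau$, and \eqref{cut} gives $\kappa_i\leq\mu$.

(4) Tillmann and Pfetsch \cite{TP} proved that it is NP-hard to compute the
spark of a rational matrix, that is, the least support size of a nonzero vector
in its kernel. Given such a matrix with nontrivial kernel, let $\Sigma$ be the
orthogonal projection onto the kernel, with its zero rows and columns deleted.
This matrix is rational, is computable in polynomial time and satisfies
Assumption \ref{A3}. By (2), $\min_i\kappa_i$ is the spark.
\end{proof}

\subsection{Deterministic coefficients}

Let $\cM_0(\tau)\subset\cM(\tau)$ consist of the markets whose coefficients are
deterministic functions of time.

\begin{theorem}\label{det}
Let $\Sigma$ satisfy Assumption \ref{A3} and be generic of rank $r<n$, and let
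$\tau_i\equiv\bar\tau\geq1$. Then
\[
\inf_{\mk\in\cM_0(\tau)}p(\mk)\asymp e^{-(n+r-1)\bar\tau/r},
\qquad\text{whereas}\qquad
\inf_{\mk\in\cM(\tau)}p(\mk)\asymp e^{-(n-r+1)\bar\tau}.
\]
\end{theorem}

\begin{proof}
The second relation is contained in Theorem \ref{exponents}. For the first, take
a deterministic market, put $\vartheta_i(t)=\theta_i(T-t)$ and solve
\begin{equation}\label{ode}
\dot S=\sum_{i=1}^n\vartheta_i^2\,
\frac{a_ia_i^\top}{\langle S^{-1}a_i,a_i\rangle},\qquad S(0)=I_r .
\end{equation}
Each fraction lies between $0$ and $S$, so the solution exists on $[0,T]$ and is
nondecreasing. With $R(t)=S(T-t)^{-1}$ and $Y=LX$, the drift of
$\langle RY,Y\rangle$ is
\[
\sum_{i=1}^n\langle Ra_i,a_i\rangle
\Big(\pi_i+\theta_i\frac{\langle Ra_i,Y\rangle}{\langle Ra_i,a_i\rangle}\Big)^2 .
\]
It vanishes for a bounded linear feedback. Hence $\Pi=S(T)^{-1}$. The same
computation with an arbitrary positive definite terminal weight $S(0)^{-1}$
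shows that the flow of \eqref{ode} preserves the matrix order. Let $\lambda$ and
$\Lambda$ be the smallest and largest eigenvalues of $S(T)$, so that
$p(\mk)=1/\Lambda$.

\emph{Upper bound on $\Lambda$.} Since
$\frac{\mathrm d}{\mathrm dt}\log\det S=\sum_i\vartheta_i^2$, we have
$\det S(T)\leq e^{n\bar\tau}$. Write $S=I_r+\sum_is_ia_ia_i^\top$, where
$s_i(0)=0$ and
\[
\dot s_i=\frac{\vartheta_i^2}{\langle S^{-1}a_i,a_i\rangle}
=\vartheta_i^2\min\{\langle Sl,l\rangle:\langle l,a_i\rangle=1\}.
\]
Let $s_*$ be the $r$-th largest of $s_1,\dots,s_n$. Genericity gives
$S\geq c(1+s_*)I_r$, so $1+s_*\leq C\lambda$ on $[0,T]$.

In the minimum, choose $l$ orthogonal to the $r-1$ vectors $a_j$, $j\neq i$,
that have the largest $s_j$. This is possible by genericity, and only finitely
many vectors $l$ arise. Every other $j\neq i$ has $s_j\leq s_*$. Hence
$\dot s_i\leq\vartheta_i^2(s_i+C\lambda)$, and Gronwall's inequality gives
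$s_i(T)\leq C\lambda e^{\bar\tau}$. Thus $\Lambda\leq C\lambda e^{\bar\tau}$,
and
\[
\Lambda^r\leq Ce^{(r-1)\bar\tau}\Lambda\lambda^{r-1}
\leq Ce^{(r-1)\bar\tau}\det S(T)\leq Ce^{(n+r-1)\bar\tau}.
\]

\emph{A market attaining it.} We use Forster's theorem \cite{Forster}: if
$k\geq r$ and any $r$ of $a_1,\dots,a_k\in\R^r$ are linearly independent, then
some invertible $A$ satisfies
$\sum_{i\leq k}(Aa_i)(Aa_i)^\top/|Aa_i|^2=(k/r)I_r$. Take $k=n-1$ and
$S_0=(A^\top A)^{-1}$, with $A$ scaled so that $S_0\leq I_r$. Then
\[
\sum_{i<n}\frac{a_ia_i^\top}{\langle S_0^{-1}a_i,a_i\rangle}=\frac{n-1}r\,S_0 .
\]
Consider the type I market with $\vartheta_i^2=2\bar\tau/T$ on $[0,T/2]$ for
$i<n$, with $\vartheta_n^2=2\bar\tau/T$ on $(T/2,T]$, and with zero Sharpe
ratios otherwise. Comparison with the solution starting at $S_0$ gives
$S(T/2)\geq e^{(n-1)\bar\tau/r}S_0$. On $(T/2,T]$, the quantity
$\langle S^{-1}a_n,a_n\rangle$ has logarithmic derivative $-\vartheta_n^2$. So
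$\langle S(T)^{-1}a_n,a_n\rangle\leq Ce^{-\bar\tau-(n-1)\bar\tau/r}$, which is
the required bound on $p$.
\end{proof}

The coefficients of $\bar\tau$ in the two exponents differ by
$(r-1)(n-r-1)/r$. This gap affects solvability.

\begin{corollary}\label{gap}
In the setting of Theorem \ref{det}, let $2\leq r\leq n-2$, fix $\beta$ with
$(n+r-1)/r<\beta<n-r+1$, and put $\bar G=-(1+e^{-\beta\bar\tau})\Sigma$. For all
large $\bar\tau$, Problem \ref{MF} has a unique optimal control in every market
of $\cM_0(\tau)$, while its cost is unbounded below in $\mk^*$.
\end{corollary}

\begin{proof}
Taking $x=-d(\pi)$ in Problem \ref{pure} gives
$\cV(\pi)\geq p(\mk)|d(\pi)|_\Sigma^2$. For large $\bar\tau$, Theorem \ref{det}
then yields $\mathcal Q\geq\cV/2$ in all of $\cM_0(\tau)$, and $\cV$ is coercive
by Theorem \ref{lower}. On the other hand,
$(40n^2)^n\rho_1<e^{-\beta\bar\tau}\Sigma_{11}$ for large $\bar\tau$ by Theorem
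\ref{exponents}, so part 2 of Theorem \ref{solv} applies.
\end{proof}

\section{Two Examples}\label{sec:ex}

In both examples $\tau_i\equiv\bar\tau\geq1$.

\emph{Four accounts and two risk factors.} Take $a_1=(1,0)^\top$,
$a_2=(0,1)^\top$, $a_3=(1,1)^\top$ and $a_4=(1,-1)^\top$, so that
\[
\Sigma=\begin{pmatrix}1&0&1&1\\0&1&1&-1\\1&1&2&0\\1&-1&0&2\end{pmatrix}.
\]
Since $\sum_ia_ia_i^\top/|a_i|^2=2I_2$, equation \eqref{ode} gives
$P=e^{-2\bar\tau}\Sigma$ in the type I market with
$\theta_i^2\equiv\bar\tau/T$. Together with Theorem \ref{det}, this gives three
different orders.
\begin{center}
\begin{tabular}{lc}
\hline
Sharpe ratios & order of $p$\\
\hline
constant, $\theta_i^2\equiv\bar\tau/T$ & $e^{-2\bar\tau}$\\
deterministic, infimum over $\cM_0(\tau)$ & $e^{-5\bar\tau/2}$\\
random, infimum over $\cM(\tau)$ & $e^{-3\bar\tau}$\\
\hline
\end{tabular}
\end{center}

The constants of Section \ref{sec:main} do not depend on $\Sigma$, so we can
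also treat the positive definite matrices $\Sigma+\delta I_4$, $0<\delta\leq1$.
For these,
\[
\rho_i\asymp e^{-3\bar\tau}+\delta e^{-\bar\tau}
\]
with absolute constants. The lower bound holds because \eqref{rec} is monotone
in the risk aversion matrix, and the matrix $\delta I_4$ gives
$\rho_i=\delta e^{-\bar\tau}$. For the upper bound, note that
$\rho_i^F\leq3e^{-\bar\tau}$ for all $F$. If $|F|\geq3$, choose
$z\in\R^{F\setminus i}$ with $Lz=a_i$ to get
$\rho_i^F\leq Ce^{-\bar\tau}(\delta+\max_j\rho_j^{F\setminus i})$. Applying this
twice proves the claim. By Theorem \ref{solv}, the largest MV gain over
$\cM(\tau)$ has order $|v|^2/(e^{-3\bar\tau}+\delta e^{-\bar\tau})$.

\emph{Scalar estimates do not suffice.} Join two vertices by one edge, labelled
$1$, and by $k$ disjoint paths of length two. For each of the $n=2k+1$ edges,
let $a_i$ be the difference of the coordinate vectors of its endpoints, and let
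$\Sigma$ be the Gram matrix of the $a_i$. The elements of $\range\Sigma$ are the
edge increments of functions on the vertices.

Any such vector that is nonzero on edge $1$ is nonzero somewhere on each path.
Hence, at $x=e_1$, the estimates \eqref{scalar} with $c\in\range\Sigma$ give a
lower bound of order only $e^{-(k+1)\bar\tau}$. On the other hand, \eqref{cut}
applied to the indicator of a middle vertex gives $\kappa_j^F\leq2\bar\tau$ for
$j\neq1$. So $\kappa_1\leq3\bar\tau$, and Theorem \ref{exponents} gives
$P\geq c_ke^{-3\bar\tau}\Sigma$ in every market of $\cM(\tau)$, with $c_k>0$
depending only on $k$.

\section{Concluding Remarks}\label{sec:end}

For uncorrelated assets with budgets $\tau_i\geq1$, the recursion \eqref{rec}
gives the smallest Riccati value, the lowest efficient frontier and the
admissible negativity of $\bar G+\Sigma$, each up to a factor depending only on
$n$. One market realizes all three for every risk aversion matrix. It spends the
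budgets in a random order, and the investor can hedge the draw of that order.

The following questions are left open.
\begin{enumerate}
\item What are the sharp bounds for a prescribed nondegenerate correlation
matrix, or for budgets tending to zero?
\item What are the deterministic exponents when $\Sigma$ is not generic or the
budgets are unequal?
\item Is there one market that is extremal for all $\Sigma$ up to a factor
polynomial in $n$?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AP} J.~M. Altschuler and P.~A. Parrilo, \emph{Lyapunov exponent of rank
one matrices: ergodic formula and inapproximability of the optimal
distribution}, arXiv:1905.07531.

\bibitem{ACR} R.~Arya, C.-Y. Chiu and G.~Ranade, \emph{Stabilizability of vector
systems with uniform actuation unpredictability}, arXiv:2105.04652.

\bibitem{Bismut} J.-M. Bismut, \emph{Linear quadratic optimal stochastic control
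with random coefficients}, SIAM J. Control Optim. \textbf{14} (1976), 419--444.

\bibitem{CFM} S.~Conti, D.~Faraco and F.~Maggi, \emph{A new approach to
counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and
regularity for gradients of separately convex functions}, Arch. Ration. Mech.
Anal. \textbf{175} (2005), 287--300.

\bibitem{Forster} J.~Forster, \emph{A linear lower bound on the unbounded error
probabilistic communication complexity}, J. Comput. System Sci. \textbf{65}
(2002), 612--625.

\bibitem{JNW} H.~Jia, Y.-H. Ni and G.~Wang, \emph{Stabilizing rate of stochastic
linear systems with multiplicative noise}, arXiv:2512.06349.

\bibitem{KT} M.~Kohlmann and S.~Tang, \emph{Minimization of risk and linear
quadratic optimal control theory}, SIAM J. Control Optim. \textbf{42} (2003),
1118--1142.

\bibitem{Lep} D.~L\'epingle, \emph{Orthogonalit\'e et int\'egrabilit\'e uniforme
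de martingales discr\`etes}, S\'eminaire de Probabilit\'es XXVI, Lecture Notes
in Math. 1526, Springer, 1992.

\bibitem{LZ} A.~E.~B. Lim and X.~Y. Zhou, \emph{Mean-variance portfolio
selection with random parameters in a complete market}, Math. Oper. Res.
\textbf{27} (2002), 101--120.

\bibitem{PRS} H.~Pham, T.~Rheinl\"ander and M.~Schweizer, \emph{Mean-variance
hedging for continuous processes: new proofs and examples}, Finance Stoch.
\textbf{2} (1998), 173--198.

\bibitem{SXZ} G.~Shao, Z.~Q. Xu and Q.~Zhang, \emph{Stochastic LQ optimal
control with random coefficients and a terminal mean-field cost},
arXiv:2605.26721.

\bibitem{Tang} S.~Tang, \emph{General linear quadratic optimal stochastic
control problems with random coefficients: linear stochastic Hamilton systems
and backward stochastic Riccati equations}, SIAM J. Control Optim. \textbf{42}
(2003), 53--75.

\bibitem{TP} A.~M. Tillmann and M.~E. Pfetsch, \emph{The computational
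complexity of the restricted isometry property, the nullspace property, and
related concepts in compressed sensing}, IEEE Trans. Inform. Theory \textbf{60}
(2014), 1248--1259.

\bibitem{WY} Q.~Wei and J.~Yong, \emph{Mean-field stochastic linear-quadratic
control problems with random coefficients: an operator-theoretic
Lyapunov-Riccati framework}, arXiv:2612.20399.

\bibitem{Yong} J.~Yong, \emph{Linear-quadratic optimal control problems for
mean-field stochastic differential equations}, SIAM J. Control Optim.
\textbf{51} (2013), 2809--2838.

\bibitem{ZL} X.~Y. Zhou and D.~Li, \emph{Continuous-time mean-variance portfolio
selection: a stochastic LQ framework}, Appl. Math. Optim. \textbf{42} (2000),
19--33.

\end{thebibliography}
\end{document}
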